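# CYCLIC ITERATIONS OF NONEXPANSIVE MAPPINGS WITH VANISHING AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much averaging a cyclic iteration needs in order to find a common fixed point of $m$ nonexpansive mappings when nothing is assumed about their compositions. For $m\ge2$, consider the Mann-Halpern process in a uniformly smooth space of dimension at least two, with nonsummable anchor weights and with averaging weights that tend to zero regularly (for instance, monotonically). We prove that it finds a common fixed point of every family that has one if and only if the space is strictly convex and the anchor weights are negligible relative to the averaging weights. When the weights are regular and asymptotically proportional, the process approaches a cycle, which we identify. We also obtain a sharp divergent series condition for the weak convergence of the Ishikawa process in uniformly convex spaces with Opial's property or a Fréchet differentiable norm. Here the parameters are arbitrary if $m=1$ and mildly restricted if $m\ge2$.

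**Key Words and Phrases:** Common fixed point, cycle, Ishikawa iteration, Mann-Halpern iteration, strict convexity.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26.

## 1. Introduction

Suppose that $T_1,\dots,T_m$ are nonexpansive self-mappings of a closed and convex subset $C$ of a real Banach space $X$, and that the set $F$ of their common fixed points is not empty. Many algorithms search for a point of $F$ by using one mapping at a time, in cyclic order. Accordingly, we put $T_{n+m}=T_n$ for all integers $n$. Such an algorithm can be trapped by a *cycle*, that is, by an $m$-periodic sequence $\{y_n\}\subset C$ with $y_{n+1}=T_ny_n$. The constant cycles are the points of $F$, but there may be others.

Halpern's anchor point method [13] was extended to cyclic families by Bauschke [4] in Hilbert space and by O'Hara, Pillay and Xu [17] in Banach spaces. These authors exclude nonconstant cycles by assuming that
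$$F=\operatorname{Fix}(T_{n+m-1}\cdots T_n)\quad\text{for all } n. \tag{1}$$
Building on work of Kim and Xu [14], Aleyner and Reich [2] studied the Mann-Halpern process
$$x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)T_nx_n\big), \tag{2}$$
where $u,x_1\in C$. They proved its strong convergence in uniformly smooth spaces under (1), provided that both parameter sequences tend to zero, have divergent sums and have summable $m$-step differences. Their proof does not use the divergence of $\sum\alpha_n$.

If $X$ is strictly convex and $0<\alpha<1$ is fixed, then the mappings $\alpha I+(1-\alpha)T_i$ satisfy (1) automatically. For one mapping, fixed averaging also removes the need for regularity of $\{\beta_n\}$; see Suzuki [21]. This suggests the following question. *Can averaging that fades away take the place of condition (1), and how fast may it fade?*

The same question arises for the other scheme of [2], the cyclic Ishikawa process
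$$x_{n+1}=t_nT_n\big(s_nT_nx_n+(1-s_n)x_n\big)+(1-t_n)x_n. \tag{3}$$
For $m=1$ and $s_n=0$, Reich [18] proved weak convergence in uniformly convex spaces with a Fréchet differentiable norm when $\sum t_n(1-t_n)=\infty$. Still for $m=1$, Tan and Xu [24] and Deng and Li [10] admitted nonzero $s_n$. Suzuki and Takahashi [22] showed that if $\limsup s_n<1$, then the divergence of either $\sum t_n(1-t_n)$ or $\sum t_ns_n$ suffices.

For several mappings, [2, Theorem 3.1] keeps $t_n$ away from $0$ and $1$, and $s_n$ away from $1$. Under a divergent series condition, Bauschke and Borwein [5, Theorem 3.20(ii)] showed for relaxed projection methods in Hilbert space that exactly one weak cluster point is a solution. Szwarc [23] refined their result in finite dimensions. Baillon, Combettes and Cominetti [3] studied cycles under very strong averaging, the regime opposite to ours.

In the present paper we answer the question for both processes. Our main result, Theorem 3.2, concerns (2) with $m\ge2$ in a uniformly smooth space of dimension at least two. Assume that $\sum\beta_n=\infty$ and that $\alpha_n\to0$ regularly, in a sense which covers all monotone sequences. Then (1) can be dropped if and only if $X$ is strictly convex and the sum of the $\beta_k$ tends to zero over late intervals on which the sum of the $\alpha_k$ stays bounded. Neither uniform convexity nor regularity of $\{\beta_n\}$ is required. Theorem 3.3 identifies the cycle which is approached when $\{\beta_n\}$ is regular and $\alpha_n/\beta_n$ has a finite limit.

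Theorem 3.1 concerns (3) in uniformly convex spaces with Opial's property or a Fréchet differentiable norm. It shows that the right condition is $\sum\lambda_n(1-\lambda_n)=\infty$, where $\lambda_n=t_n(1-s_n)$. Nothing more is needed for $m=1$. For $m\ge2$ we impose a restriction which admits the parameters of [2], as well as $s_n=0$ with any monotone $\{t_n\}$. The usual method of proof is unavailable, because $x_n-T_ix_n$ need not tend to zero.

We borrow several ideas. The first step in the proof of Theorem 3.1 adapts the argument of [18]. The description of cycles by a shift in a product space is standard; see [6]. Iterated implicit schemes, and limits which depend on a ratio of parameters, are familiar from hierarchical fixed point problems in Hilbert space [9, 16], and Theorem 3.3 is a result of that kind. Our weighted means play the role of the Banach limits in [20], and the final case distinction in the proof of Theorem 3.2 is in the spirit of Maingé [15].

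## 2. Preliminaries

We keep the notation of the Introduction. In particular, $F\ne\emptyset$. Recall that $X$ satisfies Opial's condition if $v_n\rightharpoonup v$ and $w\neq v$ imply $\limsup\|v_n-v\|<\limsup\|v_n-w\|$. We use the normalized duality map $J$ only in smooth spaces, where it is single-valued and monotone, and
$$\|a\|^2+2\langle h,Ja\rangle\le\|a+h\|^2\le\|a\|^2+2\langle h,J(a+h)\rangle . \tag{4}$$
If $X$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.

Set $V_n=T_{n+m-1}\cdots T_n$, so that $V_{n+1}T_n=T_nV_n$. Each fixed point of $V_i$ is the $i$-th term of exactly one cycle. For two cycles, $\|y_n-z_n\|$ is nonincreasing and periodic, and hence constant. The intersection of $C$ with a closed ball centered at a point of $F$ is invariant under every $T_i$. Thus (2) and (3) generate bounded sequences.

**Proposition 2.1.** [7, 8, 25] Let $X$ be uniformly convex and let $C$ have finite diameter $D$. There are continuous, strictly increasing functions $g,\varphi:[0,\infty)\to[0,\infty)$, vanishing at $0$, such that the following hold for every nonexpansive $U:C\to C$ and every $\tau\in[0,1]$.

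(i) If $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Uv_n\to0$, then $Uv=v$.

(ii) For all $x,y\in C$,
$$g\big(\|U(\tau x+(1-\tau)y)-\tau Ux-(1-\tau)Uy\|\big)\le\|x-y\|-\|Ux-Uy\|.$$

(iii) If $\|a\|,\|b\|\le D$, then
$$\|\tau a+(1-\tau)b\|^2\le\tau\|a\|^2+(1-\tau)\|b\|^2-\tau(1-\tau)\varphi(\|a-b\|).$$

**Proposition 2.2.** [12, 19] Let $X$ be uniformly smooth, let $U:C\to C$ be a nonexpansive mapping with a fixed point, and let $v\in C$.

(i) As $t\to0^+$, the solution of $w=tv+(1-t)Uw$ converges strongly to $Q_Uv$, where $Q_U$ is the sunny nonexpansive retraction of $C$ onto $\operatorname{Fix}(U)$. Moreover, $Q_Uv$ is the only point $q\in\operatorname{Fix}(U)$ such that
$$\langle v-q,J(y-q)\rangle\le0\quad\text{for all }y\in\operatorname{Fix}(U). \tag{5}$$

(ii) If $\{v_n\}\subset C$ is bounded and $v_n-Uv_n\to0$, then $\limsup\langle v-Q_Uv,J(v_n-Q_Uv)\rangle\le0$.

Part (ii) is a standard consequence of (i); see, for example, the proof of [2, Theorem 3.2].

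**Proposition 2.3.** [26] Let $p_n\ge0$ and $p_{n+1}\le(1-b_n)p_n+b_nc_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$ and $\limsup c_n\le0$. Then $p_n\to0$.

In the absence of uniform convexity we measure the effect of averaging in the dual space. For this we use Alber's functional [1],
$$\Delta(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2\ge0 .$$

**Proposition 2.4.** Let $X$ be uniformly smooth.

(i) For all $r,\eta>0$ there is $K$ such that $\|Ja-Jb\|\le\eta+K\Delta(a,b)$ whenever $\|a\|,\|b\|\le r$.

(ii) If $b=(1-\beta)(\alpha a+(1-\alpha)c)+e$, where $\alpha,\beta\in[0,1]$ and $\|c\|\le\|a\|$, then
$$\|b\|^2\le(1-\beta)\big(\|a\|^2-\alpha\Delta(a,b)\big)+2\langle e,Jb\rangle .$$

*Proof.* By (4),
$$\|b\|^2+2\langle a+h-b,Jb\rangle\le\|a+h\|^2\le\|a\|^2+2\langle h,J(a+h)\rangle,$$
so that $2\langle h,Jb-J(a+h)\rangle\le\Delta(a,b)$. Choose $\tau>0$ such that $\|J(a+h)-Ja\|\le\eta$ whenever $\|a\|\le r$ and $\|h\|=\tau$. Taking the supremum over these $h$ gives (i) with $K=1/(2\tau)$.

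For (ii), pair the formula for $b$ with $2Jb$ and use $2\langle c,Jb\rangle\le\|a\|^2+\|b\|^2$. This gives
$$2\|b\|^2\le(1-\beta)\big(\|a\|^2+\|b\|^2-\alpha\Delta(a,b)\big)+2\langle e,Jb\rangle,$$
and (ii) follows. □

Now let $X$ be uniformly smooth. We identify $m$-periodic sequences $\mathbf y=\{y_n\}$ with the elements of $X^m$, normed by $(\sum_{i=1}^m\|y_i\|^2)^{1/2}$. This space is uniformly smooth, its duality map acts coordinatewise, and it is strictly convex if $X$ is. The constant sequences with values $u$ and $f$ are denoted by $\mathbf u$ and $\mathbf f$. Define nonexpansive self-mappings of $C^m$ by
$$(\mathbf T\mathbf y)_{n+1}=T_ny_n,\qquad(\mathbf R\mathbf y)_{n+1}=y_n .$$
The set of all cycles is $Z=\operatorname{Fix}(\mathbf T)$. Let $\mathbf Q:C^m\to Z$ and $Q_i:C\to\operatorname{Fix}(V_i)$ be the sunny nonexpansive retractions.

**Proposition 2.5.** If $X$ is uniformly smooth and strictly convex, then $Z$ is convex and $\operatorname{Fix}(\mathbf R\mathbf Q)$ is the set of constant cycles.

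*Proof.* Fixed point sets of nonexpansive mappings are convex in strictly convex spaces, and $\mathbf R\mathbf Q$ clearly fixes the constant cycles. Let $\mathbf w=\mathbf R\mathbf z$, where $\mathbf z=\mathbf Q\mathbf w$, and take $f\in F$. Then $\|\mathbf w-\mathbf f\|=\|\mathbf z-\mathbf f\|$, while (5) gives $\langle\mathbf w-\mathbf f,J(\mathbf z-\mathbf f)\rangle\ge\|\mathbf z-\mathbf f\|^2$. Strict convexity forces $\mathbf w=\mathbf z$. Hence the cycle $\mathbf z=\mathbf R\mathbf z$ is constant. □

In this situation there is a sunny nonexpansive retraction $\mathbf P$ of $C^m$ onto the constant cycles. For $v\in C$, let $\mathbf y$ be the cycle with $y_i=Q_iv$, and let $P_iv\in F$ be the value of $\mathbf P\mathbf y$. If $\mathbf y'$ corresponds to $v'$, then
$$\sqrt m\,\|P_iv-P_iv'\|\le\|\mathbf y-\mathbf y'\|=\sqrt m\,\|Q_iv-Q_iv'\|.$$
Thus $P_i$ is a nonexpansive retraction of $C$ onto $F$. Applying Proposition 2.2 to it, we obtain the sunny nonexpansive retraction $Q:C\to F$. By (5), the value of $\mathbf P\mathbf u$ is $Qu$.

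Finally, fix $\{\alpha_n\}\subset[0,1]$. For $L\ge1$, define the *window*
$$W(n,L)=\Big\{l\ge n:\ \sum_{k=n}^l\alpha_k\le L\Big\}.$$
We call a nonnegative sequence $\{\epsilon_n\}$ *negligible* (relative to $\{\alpha_n\}$) if
$$\lim_{n\to\infty}\sum_{k\in W(n,L)}\epsilon_k=0\quad\text{for every }L\ge1 .$$
Summable sequences and sequences which are $o(\alpha_n)$ are negligible. Negligibility is preserved by sums, by positive multiples and by the shift $\epsilon_n\mapsto\epsilon_{n+1}$. A negligible sequence tends to zero, and it is summable if $\{\alpha_n\}$ is. For a bounded real sequence $\{c_n\}$, set
$$M(c_n)=\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \frac1L\sum_{k\in W(n,L)}\alpha_kc_k .$$

**Proposition 2.6.** Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{|\alpha_{n+1}-\alpha_n|\}$ is negligible. Let $\{b_n\}$ and $\{c_n\}$ be bounded.

(i) $M$ is monotone and sublinear, and $M(c_n)\le\limsup c_n$. If $M(c_n)<\epsilon$, then there is $L$ such that, for all large $n$, some $l\in W(n,L)$ satisfies $c_l<\epsilon$.

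(ii) For each $L$,
$$\lim_{n\to\infty}\max_{l\in W(n,L)}\Big|\sum_{k=n}^l\alpha_k(c_k-c_{k+1})\Big|=0.$$
Consequently, $M(b_n+c_{n+1})=M(b_n+c_n)$.

(iii) If $\alpha_nc_n\le b_n-b_{n+1}+\epsilon_n$, where $\{\epsilon_n\}$ is negligible, then $M(c_n)\le0$.

*Proof.* Part (i) holds because $\sum_{k\in W(n,L)}\alpha_k\to L$. The sum in (ii) equals
$$\alpha_nc_n-\alpha_{l+1}c_{l+1}+\sum_{k=n}^l(\alpha_{k+1}-\alpha_k)c_{k+1},$$
which tends to zero uniformly for $l\in W(n,L)$. Part (iii) follows by telescoping. □

## 3. Convergence Theorems

We first treat the process (3). Given $\{s_n\},\{t_n\}\subset[0,1]$, put
$$\lambda_n=t_n(1-s_n),\qquad\gamma_n=\lambda_n(1-\lambda_n).$$
When $m\ge2$, we will assume that
$$\limsup_{n\to\infty}s_n<1\quad\text{and}\quad|\lambda_{n+1}-\lambda_n|\le K\gamma_{n+1}+\rho_n \tag{6}$$
for some $K\ge0$ and some summable sequence $\rho_n\ge0$. The second condition holds if $\{\lambda_n\}$ is monotone or stays away from $0$ and $1$.

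**Theorem 3.1.** Let $X$ be a uniformly convex space which satisfies Opial's condition or has a Fréchet differentiable norm. If $m\ge2$, assume (6). If $\sum\gamma_n=\infty$, then every sequence generated by (3) converges weakly to a point of $F$. If $\sum\gamma_n<\infty$ and no $\lambda_n$ equals $1/2$, then this conclusion fails for $C=X$, $T_i=-I$ and every $x_1\ne0$.

*Proof.* If $T_i=-I$, then $x_{n+1}=(1-2\lambda_n)x_n$ and $(1-2\lambda_n)^2=1-4\gamma_n$. This proves the last assertion.

Now let $\sum\gamma_n=\infty$. We may assume that $C$ has finite diameter $D$. Write (3) as $x_{n+1}=S_nx_n$. Each $S_n$ is nonexpansive and fixes $F$ pointwise, so $\lim\|x_n-f\|$ exists for every $f\in F$.

We start with a comparison of two weak cluster points. Let $n_j\le n_j^+$, $n_j\to\infty$, and $U_j=S_{n_j^+-1}\cdots S_{n_j}$. We claim that the conditions
$$x_{n_j}\rightharpoonup y,\qquad x_{n_j^+}\rightharpoonup p\in F,\qquad U_jy\to y',\qquad\|y'-p\|=\|y-p\| \tag{7}$$
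imply $y=p$. Under Opial's condition, $y\neq p$ would lead to the contradiction
$$\lim\|x_n-p\|\le\limsup\|x_{n_j^+}-y'\|\le\limsup\|x_{n_j}-y\|<\lim\|x_n-p\|.$$
Suppose instead that the norm is Fréchet differentiable. Since $\|x_{n_j}-p\|-\|U_jx_{n_j}-p\|\to0$, Proposition 2.1(ii) gives $U_j(p+\tau(x_{n_j}-p))\rightharpoonup p$ for each $\tau\in(0,1)$. Therefore
$$\|p-y\|^2=\|p-y'\|^2\le\liminf_{j\to\infty}\|p-y+\tau(x_{n_j}-p)\|^2\le(1-2\tau)\|p-y\|^2+o(\tau),$$
and again $y=p$.

In particular, at most one weak cluster point lies in $F$, since for $y\in F$ we may take $y'=y$. It remains to show that every weak cluster point lies in $F$.

Put $a_n=\|x_n-T_nx_n\|$ and $v_n=s_nT_nx_n+(1-s_n)x_n$. Then $\|x_n-T_nv_n\|\ge(1-s_n)a_n$. Two applications of Proposition 2.1(iii) give, for $f\in F$,
$$\|x_n-f\|^2-\|x_{n+1}-f\|^2\ge\lambda_ns_n\varphi(a_n)+t_n(1-t_n)\varphi\big((1-s_n)a_n\big)\ge\tfrac12\gamma_n\varphi(a_n/2).$$
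For $s_n\ge1/2$, the last inequality follows from the first summand alone. For $s_n<1/2$, it follows from $t_n\ge\lambda_n$ and $s_n+1-t_n\ge1-\lambda_n$. Hence $\sum\gamma_n\varphi(a_n/2)<\infty$.

Let $r_n=\max_i\|x_n-T_ix_n\|$. Since $\|x_{n+1}-x_n\|\le2a_n$, we have
$$r_{n+1}\le5r_n\qquad\text{and}\qquad r_n\le4(a_n+\dots+a_{n+m-1}).$$
If $m\ge2$, then (6) gives $\gamma_n\le(1+K)\gamma_{n+1}+\rho_n$, and so
$$\gamma_n\le(1+K)^m(\gamma_k+\rho_n+\dots+\rho_{n+m-1})\quad\text{for }n\le k<n+m.$$
It follows, for every $m\ge1$, that
$$\sum_{n:\ r_n\ge\epsilon}\gamma_n<\infty\quad\text{for all }\epsilon>0. \tag{8}$$
In particular, $\liminf r_n=0$.

Now let $x_{n_j}\rightharpoonup y$. If $\liminf r_{n_j}=0$, then $y\in F$ by Proposition 2.1(i). Otherwise, for small $\epsilon>0$ and large $j$, consider the maximal interval of integers $[n^-,n^+)$ which contains $n_j$ and on which $r_k\ge\epsilon$. It satisfies $r_{n^-}<5\epsilon$ and $r_{n^+}<\epsilon$, and $n^-\to\infty$ as $j\to\infty$. Using (8) and a diagonal argument, we pass to a subsequence and obtain intervals $I_j=[n_j^-,n_j^+)\ni n_j$ such that
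$$n_j^-\to\infty,\qquad r_{n_j^-}\to0,\qquad r_{n_j^+}\to0,\qquad\sum_{k\in I_j}\gamma_k\to0. \tag{9}$$
We may also assume that $n_j\equiv i$ and $n_j^+\equiv i'\pmod m$, and that $x_{n_j^+}\rightharpoonup p$. Then $p\in F$.

Define $A_k=T_k$ if $\lambda_k\ge1/2$, and $A_k=(1-t_k)I+t_kT_k^2$ otherwise. Directly from (3),
$$\|S_kx-A_kx\|\le D\min\{\lambda_k,1-\lambda_k\}\le2D\gamma_k\quad\text{for all }x\in C.$$
By (9), replacing each $S_k$ by $A_k$ in a product over a subinterval of $I_j$ changes that product by $o(1)$, uniformly on $C$.

Suppose first that $m\ge2$. By (6) and (9), the oscillation of $\lambda_k$ on $I_j$ tends to zero, as does $\max_{k\in I_j}\gamma_k$. After passing to a further subsequence, either $\lambda_k<1/2$ on all the $I_j$, or $\lambda_k\ge1/2$ on all of them. In the first case, $t_k=O(\gamma_k)$ on these intervals. Hence $x_{n_j^+}-x_{n_j}\to0$ and $y=p$.

In the second case, $A_k=T_k$. Since
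$$\|x_k-V_kx_k\|\le mr_k\qquad\text{and}\qquad\|T_kx-V_{k+1}T_kx\|\le\|x-V_kx\|,$$
the replacement on $[n_j^-,n_j)$ gives $x_{n_j}-V_ix_{n_j}\to0$. Thus $y=y_i$ for some cycle $\{y_k\}$. The replacement on $[n_j,n_j^+)$ now gives $U_jy\to y_{i'}$. Therefore (7) holds and $y=p$.

Finally, suppose that $m=1$ and write $T=T_1$. Neither form of $A_k$ increases the quantity $\|x-T^2x\|$. As before, we get $x_{n_j}-T^2x_{n_j}\to0$, so $T^2y=y$. Every $A_k$ maps the set $\{y,Ty\}$ into itself, and $\|Ty-p\|=\|y-p\|$. Hence (7) holds along a subsequence, and $y=p\in F$. □

**Example.** Under the hypotheses of Theorem 3.1, $x_n-T_1x_n$ may fail to tend to zero, even when $X=\ell^2$, $m=2$, $s_n=0$ and $\{t_n\}$ is monotone.

We start from the example of Genel and Lindenstrauss [11]. After composing with a nearest point projection, translating and rescaling, it yields a nonexpansive $G:\ell^2\to\ell^2$ with $G0=0$ and an orbit $w_{k+1}=Gw_k$ such that $w_k\rightharpoonup0$, $w_{k+1}-w_k\to0$ and $\|w_k\|\ge1$.

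Let $\Pi_\nu$ be the projection onto the first $\nu$ coordinates. Choose inductively $\nu_1<\nu_2<\cdots$ and $1=k_0<k_1<\cdots$, with $k_i-k_{i-1}$ increasing, so that for $i\ge1$,
$$\|\Pi_{\nu_i}w_k\|+\|w_{k+1}-w_k\|\le2^{-i}\quad(k\ge k_i),\qquad\|w_k-\Pi_{\nu_{i+1}}w_k\|\le2^{-i}\quad(k\le k_i).$$
Let $E$ be the projection onto the union of those coordinate blocks $(\nu_i,\nu_{i+1}]$ for which $i$ is a square. For such $i$ we have $\|Ew_{k_i}\|\ge1-2^{1-i}$. If neither $i-1$ nor $i$ is a square, then $\|Ew_k\|\le2^{2-i}$ for $k_{i-1}\le k<k_i$.

Take $T_1=I-2E$, $T_2=GT_1$, $x_1=w_1$ and, with $0<\delta<1$,
$$1-t_{2k-1}=1-t_{2k}=\frac{\delta}{i(k_i-k_{i-1})}\qquad(k_{i-1}\le k<k_i).$$
Then $\{t_n\}$ is nondecreasing and $\sum t_n(1-t_n)=\infty$. The sequence given by $v_{2k-1}=w_k$ and $v_{2k}=T_1w_k$ satisfies $v_{n+1}=T_nv_n$. Since the reciprocals of the squares are summable,
$$\sup_n\|x_n-v_n\|\le\sum_n(1-t_n)\|v_{n+1}-v_n\|=O(\delta).$$
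For small $\delta$ this is at most $1/2$, and then $\limsup\|x_n-T_1x_n\|=2\limsup\|Ex_n\|\ge1$.

We now turn to the process (2), in which the averaging has to compete with the anchor.

**Theorem 3.2.** Let $X$ be uniformly smooth with $\dim X\ge2$, and let $m\ge2$. Suppose that $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy:

(i) $\lim_{n\to\infty}\alpha_n=0$;

(ii) $\{|\alpha_{n+1}-\alpha_n|\}$ is negligible relative to $\{\alpha_n\}$;

(iii) $\sum_{n=1}^\infty\beta_n=\infty$.

Then the following statements are equivalent.

(a) For every closed and convex $C\subset X$, all nonexpansive $T_1,\dots,T_m:C\to C$ with $F\ne\emptyset$, and all $u,x_1\in C$, the sequence generated by (2) converges strongly to a point of $F$.

(b) $X$ is strictly convex and $\{\beta_n\}$ is negligible relative to $\{\alpha_n\}$.

When they hold, the limit is $Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $F$.

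*Proof.* Assume (a). Take distinct unit vectors $a,b$ with $\|a-b\|\le1/2$. They are linearly independent, and both $\langle a,Jb\rangle$ and $\langle b,Ja\rangle$ are at least $1/2$. Let $y_n=a$ if $n\equiv1\pmod m$, and $y_n=b$ otherwise. Set
$$C=\operatorname{conv}\{0,a,b\},\qquad T_nx=\langle x,Jy_n\rangle y_{n+1},\qquad u=x_1=a. \tag{10}$$
The $T_n$ are nonexpansive self-mappings of $C$. The ranges of $T_1$ and $T_m$ meet only at $0$, so $F=\{0\}$ and $x_n\to0$.

If $X$ were not strictly convex, we could choose the segment $[a,b]$ on the unit sphere. Smoothness would then give $Ja=Jb$, and hence $\langle x_n,Ja\rangle=1$ for all $n$. This is impossible.

Next, the numbers $\theta_n=\langle x_n,Jy_n\rangle\ge0$ tend to zero and satisfy
$$\theta_{n+1}\ge\beta_n/2+(1-\beta_n)(1-\alpha_n)\theta_n .$$
Once $\theta_n\le1/4$, this gives $\beta_n/4\le\theta_{n+1}-\theta_n+\alpha_n\theta_n$. Hence, for large $n$,
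$$\sum_{k\in W(n,L)}\beta_k\le4(1+L)\sup_{k\ge n}\theta_k .$$
This proves (b).

Now assume (b). Then $\beta_n\to0$, and (iii) forces $\sum\alpha_n=\infty$. Thus Proposition 2.6 applies. Put $q=Qu$. We intersect $C$ with a closed ball centered at $q$ and containing $u$ and $x_1$. By (5), this does not change $Qu$. So we may assume that $C$ has finite diameter $D$.

For any cycle $\mathbf y$, Proposition 2.4(ii) with $a=x_n-y_n$ and $c=T_nx_n-T_ny_n$ gives
$$\begin{aligned}\|x_{n+1}-y_{n+1}\|^2\le{}&(1-\beta_n)\|x_n-y_n\|^2\\&+2\big\langle\beta_n(u-y_{n+1})+(1-\beta_n)\alpha_n(y_n-y_{n+1}),\,J(x_{n+1}-y_{n+1})\big\rangle .\end{aligned} \tag{11}$$
In particular,
$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2+2\alpha_n\langle y_n-y_{n+1},J(x_{n+1}-y_{n+1})\rangle+4D^2\beta_n. \tag{12}$$
The point $x_{n+1}$ lies within $D\beta_n$ of $\alpha_nx_n+(1-\alpha_n)T_nx_n$. So the same proposition, with $\beta=0$, gives for $f\in F$
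$$0\le\alpha_n\Delta(x_n-f,x_{n+1}-f)\le\|x_n-f\|^2-\|x_{n+1}-f\|^2+2D^2\beta_n. \tag{13}$$

*First we show that $d_n=x_{n+m}-x_n$ tends to zero.* We have
$$d_{n+1}=\alpha_nd_n+(1-\alpha_n)(T_nx_{n+m}-T_nx_n)+e_n,$$
where $\|e_n\|\le D(|\alpha_{n+m}-\alpha_n|+\beta_n+\beta_{n+m})$. Thus $\{\|e_n\|\}$ is negligible. Proposition 2.4(ii) gives
$$\alpha_n\Delta(d_n,d_{n+1})\le\|d_n\|^2-\|d_{n+1}\|^2+2D\|e_n\|.$$
By Propositions 2.6(iii) and 2.4(i), $M(\|Jd_{n+1}-Jd_n\|)=0$. For every positive integer $N$,
$$\sum_{j=0}^{N-1}\|d_{n+jm}\|^2\le\langle x_{n+Nm}-x_n,Jd_n\rangle+ND\sum_{k=n}^{n+Nm-1}\|Jd_{k+1}-Jd_k\| .$$
Applying $M$ and using Proposition 2.6(ii), we get $N\,M(\|d_n\|^2)\le D^2$. Hence $M(\|d_n\|^2)=0$.

Given $\epsilon>0$, we can therefore split a tail of $\mathbb N$ into consecutive windows $W(\cdot,L)$, each containing an index $k$ with $\|d_k\|<\epsilon$. We have $\|d_{n+1}\|\le\|d_n\|+\|e_n\|$, and the sum of the $\|e_n\|$ over two consecutive windows tends to zero. Hence $\limsup\|d_n\|\le\epsilon$, as required.

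Since also $x_{n+1}-T_nx_n\to0$, it follows that $x_n-V_nx_n\to0$. Moreover, $\mathbf x^n-\mathbf T\mathbf x^n\to0$, where $\mathbf x^n$ is the periodic sequence that agrees with $\{x_k\}$ for $n\le k<n+m$. Proposition 2.2(ii) now yields
$$\limsup_{n\to\infty,\ n\equiv i}\langle v-Q_iv,J(x_n-Q_iv)\rangle\le0\qquad(v\in C) \tag{14}$$
and
$$\limsup_{n\to\infty}\sum_{k=n}^{n+m-1}\langle w_k-z_k,J(x_k-z_k)\rangle\le0\qquad(\mathbf w\in C^m,\ \mathbf z=\mathbf Q\mathbf w). \tag{15}$$

*Next we prove an inequality in the mean.* Fix a cycle $\mathbf y$, let $\mathbf f=\mathbf P\mathbf y$, and put
$$\xi_n=J(x_n-f),\qquad\psi_n=\langle y_n-f,\xi_n\rangle .$$
We claim that
$$M(\psi_n)\le0. \tag{16}$$
For $0<t<1$, let $\mathbf w$ solve $\mathbf w=t\mathbf y+(1-t)\mathbf R\mathbf Q\mathbf w$, and let $\mathbf z=\mathbf Q\mathbf w$. By (15) and Proposition 2.6,
$$M\big(\langle w_n-z_n,J(x_n-z_n)\rangle\big)\le0 .$$
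By (12), applied to the cycle $\mathbf z$, and the same proposition,
$$M\big(\langle z_n-z_{n-1},J(x_n-z_n)\rangle\big)\le0 .$$
Since $t(y_n-z_n)=(w_n-z_n)+(1-t)(z_n-z_{n-1})$, we obtain $M(\langle y_n-z_n,J(x_n-z_n)\rangle)\le0$. As $t\to0^+$, Propositions 2.2 and 2.5 give $\mathbf w\to\mathbf f$, and hence $\mathbf z\to\mathbf f$. The uniform continuity of $J$ on bounded sets now proves (16).

*We now pass from the mean to individual indices.* This is needed because $\{\beta_n\}$ may be concentrated on a sparse set. We claim that for every $\epsilon>0$ there are $L\ge1$ and $\delta>0$ such that, for all large $n$,
$$\psi_n\ge\epsilon\quad\Longrightarrow\quad\|x_l-f\|^2\le\|x_n-f\|^2-\delta\ \text{ for some }l\in W(n,L). \tag{17}$$
By (16), we can fix $L$ so that, for all large $n$, the window $W(n,L)$ contains an index $l$ with $\psi_l<\epsilon/2$. Suppose that no $\delta$ works for this $L$. Then there is a sequence of pairs $(n,l)$, with $n\to\infty$ and $l\in W(n,L)$, along which
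$$\psi_n-\psi_l\ge\epsilon/2\qquad\text{and}\qquad\limsup\big(\|x_n-f\|^2-\|x_l-f\|^2\big)\le0. \tag{18}$$
Along these pairs, (13) gives $\sum_{k=n}^{l-1}\alpha_k\Delta(x_k-f,x_{k+1}-f)\to0$. Hence $\sum_{k=n}^{l-1}\alpha_k\|\xi_{k+1}-\xi_k\|\to0$ by Proposition 2.4(i). In view of the identity
$$\langle y_k-y_{k+1},\xi_{k+1}\rangle=\psi_k-\psi_{k+1}+\langle y_k-f,\xi_{k+1}-\xi_k\rangle$$
and Proposition 2.6(ii), it follows that
$$\sum_{k=n}^{l-1}\alpha_k\langle y_k-y_{k+1},\xi_{k+1}\rangle\to0. \tag{19}$$

For $0<\tau<1$, the sequence $y_k^\tau=f+\tau(y_k-f)$ is a cycle, because $Z$ is convex. Let
$$\omega(\tau)=\sup\{\|Ja-Jb\|:\ \|a\|,\|b\|\le D,\ \|a-b\|\le\tau D\}.$$
Summing (12) for this cycle and using (19), we get
$$\|x_l-y_l^\tau\|^2\le\|x_n-y_n^\tau\|^2+2\tau DL\,\omega(\tau)+o(1).$$
By (4),
$$\|x_l-y_l^\tau\|^2\ge\|x_l-f\|^2-2\tau\psi_l,\qquad\|x_n-y_n^\tau\|^2\le\|x_n-f\|^2-2\tau\psi_n+2\tau D\,\omega(\tau).$$
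Together with (18), these inequalities give $\epsilon/2\le D(L+1)\omega(\tau)$. This is false for small $\tau$, so (17) holds.

*Next we bring in the anchor.* Put $\sigma_n=\langle u-q,J(x_n-q)\rangle$, and fix $\eta>0$ and $i\in\{1,\dots,m\}$. For $0<t<1$, let $v$ solve
$$v=tu+(1-t)P_iv .$$
Let $\mathbf y$ be the cycle with $y_i=Q_iv$, and put $f_i=P_iv$. By the definition of $P_i$, the point $f_i$ is the value of $\mathbf P\mathbf y$, so (17) applies to $\mathbf y$ and $f=f_i$.

As $t\to0^+$, we have $v\to q$, and hence $y_i\to q$ and $f_i\to q$. Fix $t$ so small that $\|f_i-q\|\le\eta$ and, for all $n$,
$$|\langle u-f_i,J(x_n-y_i)\rangle-\sigma_n|\le\eta,\qquad|\langle u-f_i,J(x_n-f_i)\rangle-\sigma_n|\le\eta. \tag{20}$$
Since $t(u-f_i)=(v-y_i)+(y_i-f_i)$, the monotonicity of $J$ gives
$$t(\sigma_n-\eta)\le t\langle u-f_i,J(x_n-y_i)\rangle\le\langle v-y_i,J(x_n-y_i)\rangle+\psi_n .$$
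By (14), for large $n\equiv i\pmod m$ the inequality $\sigma_n>3\eta$ therefore implies $\psi_n\ge t\eta$.

We carry out this construction for each $i$ and apply (17). Taking the largest $L$ and the smallest $\delta$, we find that for all large $n$,
$$n\equiv i \pmod m,\ \ \sigma_n>3\eta\quad\Longrightarrow\quad\|x_l-f_i\|^2\le\|x_n-f_i\|^2-\delta\ \text{ for some }l\in W(n,L). \tag{21}$$

*Finally, we prove convergence.* Set $\Lambda_n=\frac1m\sum_{i=1}^m\|x_n-f_i\|^2$. To each large $n$ we assign an index $n'>n$ as follows. If $\sigma_{n+1}\le3\eta$, let $n'=n+1$. Otherwise, let $n'$ be an index $l\in W(n+1,L)$ supplied by (21). Put $B_n=\sum_{k=n}^{n'-1}\beta_k$. Since $\{\beta_n\}$ is negligible, $B_n\to0$. We claim that for large $n$,
$$\Lambda_{n'}\le(1-B_n)\Lambda_n+8\eta B_n. \tag{22}$$
In the first case, this follows from (11), applied to the constant cycles $f_i$, and from (20). In the second case, (13) and (21) give
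$$\Lambda_{n'}\le\Lambda_n-\delta/m+2D^2B_n .$$
The right-hand side is at most $(1-B_n)\Lambda_n$ as soon as $3D^2B_n\le\delta/m$.

By (iii), the numbers $B_n$ have a divergent sum along the chain $n,n',(n')',\dots$. Hence (22) shows that $\max\{\Lambda_n-8\eta,0\}$ tends to zero along this chain. For $n<k<n'$, inequality (13) gives $\Lambda_k\le\Lambda_n+2D^2B_n$. Therefore $\limsup\Lambda_n\le8\eta$, and
$$\limsup_{n\to\infty}\|x_n-q\|\le\sqrt{8\eta}+\eta .$$
Since $\eta>0$ was arbitrary, $x_n\to q=Qu$. □

**Remark.** Condition (ii) holds if $\{\alpha_n\}$ is monotone or if $\alpha_{n+1}/\alpha_n\to1$. Let $X$ be strictly convex. For $\alpha_n=n^{-r}$ and $\beta_n=n^{-s}$ with $0<r,s\le1$, statement (a) holds exactly when $r<s$. The condition $\beta_n=o(\alpha_n)$ is not necessary: we may take $\alpha_n=1/n$, $\beta_{2^j}=1/j$ for $j\ge1$, and $\beta_n=0$ otherwise.

Condition (ii) cannot in general be omitted, or replaced by $\sum|\alpha_{n+m}-\alpha_n|<\infty$. Indeed, let $m\ge3$ and $\beta_n=1/n$. Let $\alpha_n=n^{-1/2}$ for $n\equiv2\pmod m$, and $\alpha_n=0$ otherwise. Then $\{\beta_n\}$ is negligible. However, in (10) we have $y_2=y_3$, so $\theta_{n+1}\ge\beta_n/2+(1-\beta_n)\theta_n$. Hence $\theta_n\ge1/2$ for all $n$.

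Our last theorem describes what happens at and below the threshold.

**Theorem 3.3.** Let $X$ be uniformly smooth, $\{\alpha_n\}\subset[0,1]$ and $\{\beta_n\}\subset(0,1]$. Suppose that
$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\beta_{n+1}/\beta_n\to1,\qquad\alpha_n/\beta_n\to\kappa\in[0,\infty).$$
Then the sequence generated by (2) satisfies $\|x_n-z_n^\kappa\|\to0$, where $\mathbf z^\kappa$ is the unique cycle such that
$$\mathbf z^\kappa=\mathbf Q\Big(\frac{\mathbf u+\kappa\mathbf R\mathbf z^\kappa}{1+\kappa}\Big). \tag{23}$$
For given mappings and anchor, $\mathbf z^\kappa$ is constant either for every $\kappa\ge0$ or for none. If $X$ is also strictly convex, then every term of $\mathbf z^\kappa$ tends to $Qu$ as $\kappa\to\infty$.

*Proof.* Equation (23) has a unique solution $\mathbf z=\mathbf z^\kappa$ by the contraction principle. Put $\mathbf w=(\mathbf u+\kappa\mathbf R\mathbf z)/(1+\kappa)$ and $d_n=x_{n+m}-x_n$. Both $\alpha_{n+m}-\alpha_n$ and $\beta_{n+m}-\beta_n$ are $o(\beta_n)$, so
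$$\|d_{n+1}\|\le(1-\beta_n)\|d_n\|+o(\beta_n).$$
Hence $d_n\to0$ by Proposition 2.3, and (15) follows as before.

Set $p_n=\|x_n-z_n\|^2$ and $c_n=\langle w_n-z_n,J(x_n-z_n)\rangle$. Inequality (11), which does not depend on strict convexity or on the boundedness of $C$, gives
$$p_{n+1}\le(1-\beta_n)p_n+2(1+\kappa)\beta_nc_{n+1}+o(\beta_n).$$
Combining $m$ consecutive inequalities, we obtain
$$p_{n+m}\le(1-\beta_n)p_n+2(1+\kappa)\beta_n\sum_{k=n+1}^{n+m}c_k+o(\beta_n).$$
The series $\sum\beta_n$ diverges along each residue class modulo $m$. Thus (15) and Proposition 2.3 give $p_n\to0$.

By (5), a cycle $\mathbf z$ solves (23) if and only if
$$\langle\mathbf u-\mathbf z+\kappa(\mathbf R\mathbf z-\mathbf z),J(\mathbf y-\mathbf z)\rangle\le0\quad\text{for all }\mathbf y\in Z.$$
For a constant cycle this condition does not involve $\kappa$, which proves the second assertion.

Finally, $\mathbf w=t\mathbf u+(1-t)\mathbf R\mathbf Q\mathbf w$ with $t=1/(1+\kappa)$. If $X$ is strictly convex, then Propositions 2.2 and 2.5 show that $\mathbf w\to\mathbf P\mathbf u$ as $\kappa\to\infty$. Hence $\mathbf z^\kappa=\mathbf Q\mathbf w$ tends to the constant cycle $\mathbf P\mathbf u$, whose value is $Qu$. □
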